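\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\pa}{{\rm pa}}
\newcommand{\an}{{\rm an}}
\newcommand{\An}{{\rm An}}
\newcommand{\de}{{\rm de}}
\newcommand{\De}{{\rm De}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}

\title{Counting Extreme Bayesian Networks with the Same Scalings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scaling method for recursive max-linear models computes the dependence parameters from scalings of maxima of node variables. To find the causal order, however, it first multiplies some of the variables by a factor $a>1$. We determine how much the scalings reveal without this factor. The scalings of triples determine all others, and those of pairs do not. The models which share their pairwise scalings satisfy a Kraft inequality. As a consequence, there are at most $2^{d-m}$ of them for a network with $d$ nodes and $m$ initial nodes. This bound is sharp even if all scalings are given: it is attained by every directed path, and by a family of models for every regular vine. In a random dense network, on the other hand, the pairwise scalings orient all but about $\log d$ of the $\binom d2$ edges, and the logarithm of the number of compatible models is asymptotically normal. Finally, it is NP-complete to decide whether given scalings are compatible with any recursive max-linear model.
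\end{abstract}

\noindent
{\em AMS 2020 Subject Classifications:} primary: 60G70, 62H22; secondary: 05C65, 68Q17

\noindent
{\em Keywords:} causal order, extremal coefficient, identifiability, Kraft inequality, recursive max-linear model, regular vine, tail dependence matrix.

\section{Introduction}

Floods, power failures and financial losses spread through networks. Often the record of such an event states only which sites have passed a warning level, say their ten-year return level. These records show which sites fail together. It is far less clear what they say about cause and effect, since for two sites the frequency of joint exceedances looks the same from either side.

A standard model for the propagation of extremes is the recursive max-linear model of \citet{GK}, which is supported on a directed acyclic graph (DAG). For regularly varying innovations, \citet{KK} estimate it from the scalings $\sigma_{M_{\bs h}}$ of the maxima $M_{\bs h}=\max_{i\in\bs h}X_i$. The squares of these scalings are the extremal coefficients, and they carry exactly the information contained in exceedance records at a high common level. Once a causal order is known, they determine the model. For the order itself, \citet{KK} use the scalings of a second kind of maxima, in which some components are multiplied by $a>1$. This device is developed further in \citet{Krali}. The causal tail coefficient of \citet{GMPE}, whose asymptotic theory is given in \citet{BK}, is likewise asymmetric by construction.

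For two nodes the factor $a$ cannot be avoided. In this paper we ask what is lost without it in a network of $d$ nodes: how many recursive max-linear models have the same scalings $\sigma_{M_{\bs h}}$ for all $\bs h$, and how hard is it to find them?

The closest earlier work is \citet{GKO}, on the tail dependence matrix, which is equivalent to the scalings of pairs. There it is shown that this matrix and a causal order determine the model, so that at most $d!$ models share the matrix. For max-weighted models the initial nodes can replace the order. The same paper gives a procedure which lists all compatible models, and necessary relations between their DAGs. To our knowledge, the length of this list, the complexity of deciding whether it is empty, and the effect of adding scalings of larger sets have not been determined.

Two further lines of work are related. \citet{JNS} study extremal coefficients through exceedance sets. They prove that pairs determine all extremal coefficients in the case of line metrics, and that it is NP-complete to recognize tail dependence matrices of arbitrary random vectors. \citet{AHST} show that Markov equivalence of max-linear Bayesian networks agrees with the classical notion, under which all $d!$ complete DAGs are equivalent.

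Our main result is the inequality $\sum 2^{-u}\le 1$. The sum runs over all models with a given tail dependence matrix, and $u$ is the number of nodes with exactly one parent in the transitive reduction of the DAG. It replaces $d!$ by the sharp bound $2^{d-m}$, where $m$ is the number of initial nodes. It also characterizes the ancestral relations for which the factor $a$ is never needed. Every directed path is a worst case, and among totally ordered models without ties the worst cases are governed by regular vines. A random dense network behaves very differently: it has only $d^{\log 2+o_P(1)}$ equivalent models, and its initial node is determined by the tail dependence matrix with probability tending to one. In general, however, recovering a compatible network is NP-hard, even if all scalings are known exactly.

The remaining sections are arranged as follows. Section~2 collects notation for graphs and scalings, and Section~3 introduces the models and their equivalence classes. In Section~4 we describe these classes and show that triples determine all scalings. Section~5 contains the Kraft inequality and the models attaining the bound. Random networks are treated in Section~6 and computational complexity in Section~7.

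\section{Preliminaries}

\subsection{Graphical Notation}

For a DAG on $V=\{1,\dots,d\}$ we denote the parents, ancestors and descendants of $i$ by $\pa(i)$, $\an(i)$ and $\de(i)$, and put $\An(i)=\an(i)\cup\{i\}$ and $\De(i)=\de(i)\cup\{i\}$. A node without parents is {\em initial}. A set $P$ is {\em ancestral} if $\An(i)\subseteq P$ for all $i\in P$. A {\em causal order} is a list $(v_1,\dots,v_d)$ of the nodes in which each node comes after its ancestors.

\begin{definition}
A node $x$ is {\em simple} if $\an(x)=\An(v)$ for some node $v$. This node $v$ is unique, and we call it the {\em predecessor} of $x$.
\end{definition}

Equivalently, $x$ has exactly one parent in the transitive reduction of the DAG. In a directed path, and also in a complete DAG, all non-initial nodes are simple.

\subsection{Scalings and Exceedance Sets}

Let $\bs Y\in RV_+^d(2)$ be regularly varying with index 2 and standardized. That is, $n\PP(\bs Y/\sqrt n\in\cdot)$ converges vaguely to an exponent measure $\nu$ with $\nu(\{y_i>1\})=1$ for all $i$. We define the {\em exceedance weights}
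\[
\tau(S)=\nu\big(\{\bs y:\{i:y_i>1\}=S\}\big),\qquad \emptyset\ne S\subseteq V.
\]
For $\emptyset\neq\bs h\subseteq V$, the squared scaling of $M_{\bs h}=\max_{i\in\bs h}Y_i$ and the tail dependence coefficient of $\bs h$ are
\begin{equation}\label{scal}
\sigma^2_{M_{\bs h}}=\lim_{n\to\infty}n\PP(M_{\bs h}>\sqrt n)=\sum_{S\cap\bs h\ne\emptyset}\tau(S)
\qquad\text{and}\qquad
\chi(\bs h)=\sum_{S\supseteq\bs h}\tau(S).
\end{equation}
By inclusion and exclusion, for every $r$ the scalings with $|\bs h|\le r$ and the coefficients $\chi(\bs h)$ with $|\bs h|\le r$ determine each other, and the collection of all scalings is equivalent to $\tau$. These facts are classical; see \citet{ST} and Section~3 of \citet{JNS}. The {\em tail dependence matrix} has entries $\chi_{ik}=\chi(\{i,k\})=2-\sigma^2_{M_{i,k}}$.

\section{Recursive Max-linear Models with Equal Scalings}

A recursive max-linear vector on a DAG is given by
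\[
X_i=\bigvee_{k\in\pa(i)}c_{ik}X_k\vee c_{ii}Z_i=\bigvee_{j\in\An(i)}a_{ij}Z_j,\qquad i\in V,
\]
with positive weights $c_{ik}$. Here $a_{ij}$ is $c_{jj}$ times the largest product of edge weights along a path from $j$ to $i$, with $a_{ii}=c_{ii}$, and $a_{ij}=0$ for $j\notin\An(i)$ \citep[Theorem~2.2]{GK}. We adopt the setting of \citet{KK}.

\medskip\noindent{\bf Assumptions:}
\begin{enumerate}
\item[(A1)] The innovations $Z_j$ are independent, and $n\PP(Z_j>z\sqrt n)\to z^{-2}$ for $z>0$.
\item[(A2)] The components of $\bs X$ are standardized; i.e., $\sum_j a_{ij}^2=1$ for all $i$.
\end{enumerate}

We work with the matrix $B$ of squared coefficients $b_{ij}=a_{ij}^2$. It is non-negative and has the following properties, the last by concatenation of paths.
\begin{enumerate}
\item[(B1)] Every row sums to 1.
\item[(B2)] The relation $b_{ij}>0$ is reflexive, antisymmetric and transitive.
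\item[(B3)] $b_{ij}b_{kk}\ge b_{ik}b_{kj}$ for all $i,j,k$.
\end{enumerate}
Conversely, every such matrix occurs. Draw an edge $j\to i$ of weight $a_{ij}/a_{jj}$ whenever $i\neq j$ and $b_{ij}>0$; by (B3), no path from $j$ to $i$ has a larger weight than this edge. We therefore call a non-negative matrix with (B1)--(B3) a {\em model}. Graphical notions for $B$ refer to the ancestral relation $\De(j)=\{i:b_{ij}>0\}$.

The exponent measure of $\bs X$ is the sum over $j$ of the images of Lebesgue measure on $(0,\infty)$ under $t\mapsto t^{-1/2}(a_{1j},\dots,a_{dj})$; cf.\ Section~3.1 of \citet{KK}. Hence, the exceedance sets are the level sets of the columns of $B$:
\begin{equation}\label{level}
\tau(S)=\sum_{j\in V}{\rm Leb}\big\{t>0:\{i:b_{ij}>t\}=S\big\}.
\end{equation}
In particular, $\sigma^2_{M_{\bs h}}=\sum_j\bigvee_{i\in\bs h}b_{ij}$ and $\chi_{ik}=\sum_j b_{ij}\wedge b_{kj}$. Thus $\chi_{ik}>0$ if and only if $\An(i)\cap\An(k)\ne\emptyset$.

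\begin{definition}
For a model $B$, let $[B]_r$ be the set of models on $V$ with the same scalings $\sigma_{M_{\bs h}}$ as $B$ for all $|\bs h|\le r$. We abbreviate $[B]=[B]_d$.
\end{definition}

So $[B]\subseteq[B]_2$, and $[B]_2$ consists of the models with the tail dependence matrix of $B$. We need two auxiliary results. Part (a) of the first is in Lemma~A.1 of \citet{GKO}.

\begin{lemma}\label{basic}
(a) Every model satisfies $b_{ij}<b_{jj}$ for $i\ne j$.\\
(b) Let $B$ be non-negative and satisfy (B1) and (B2). If its positive off-diagonal entries lie in an interval $[\gamma,\Gamma]$ with $d\Gamma\le1/2$ and $2\Gamma^2\le\gamma$, then $B$ is a model.
\end{lemma}

\begin{proof}
(a) Let $i\in\de(j)$. Summing $b_{il}\ge b_{ij}b_{jl}/b_{jj}$ over $l\in\An(j)$ gives $1-b_{ii}\ge b_{ij}/b_{jj}$.

(b) Only distinct $i,j,k$ with $b_{ik}b_{kj}>0$ have to be checked. Then $b_{ij}\ge\gamma$ by transitivity and $b_{kk}\ge1/2$, so $b_{ij}b_{kk}\ge\Gamma^2\ge b_{ik}b_{kj}$.
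\end{proof}

A non-negative matrix $B$ is {\em triangular} for a list $(v_1,\dots,v_d)$ if $b_{v_sv_t}=0$ for $s<t$, and $b_{ij}\le b_{jj}$ for all $i,j$. A model is triangular for each of its causal orders. For $W\subseteq V$ we set
\[
\rho^W_{ik}=\sum_{j\in W}b_{ij}\wedge b_{kj},\qquad i,k\in W.
\]
The second result restates the recursion of \citet{GKO}.

\begin{lemma}\label{elim}
Let $B$ be triangular for $(v_1,\dots,v_d)$, and let $W=\{v_t,\dots,v_d\}$ and $v=v_t$. Then for $i,k\in W$,
\begin{equation}\label{cand}
b_{iv}=\rho^W_{iv}\qquad\text{and}\qquad\rho^W_{ik}\ge\rho^W_{iv}\wedge\rho^W_{kv},
\end{equation}
and for $i,k\in W\setminus\{v\}$,
\begin{equation}\label{schur}
\rho^{W\setminus\{v\}}_{ik}=\rho^W_{ik}-\rho^W_{iv}\wedge\rho^W_{kv}.
\end{equation}
In particular, $B$ is determined by the list and the matrix $\rho^V=(\chi_{ik})$.
\end{lemma}

\begin{proof}
As $b_{vj}=0$ for $j\in W\setminus\{v\}$, we have $\rho^W_{iv}=b_{iv}\wedge b_{vv}=b_{iv}$. Hence, $\rho^W_{iv}\wedge\rho^W_{kv}$ is the summand $j=v$ of $\rho^W_{ik}$.
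\end{proof}

\section{Identification of All Scalings From Triples}

Let $\tau$ be a non-negative function on the non-empty subsets of $V$ with $\sum_{S\ni i}\tau(S)=1$ for all $i$, and let $\cH=\{S:\tau(S)>0\}$ be its support. We write $\cH-v$ for the family of those members of $\cH$ which do not contain $v$.

\begin{definition}
A node $v$ is a {\em nest point} of $\cH$ if the members containing $v$ form a chain under inclusion. A list $\pi=(v_1,\dots,v_d)$ is a {\em nest order} if every $v_t$ is a nest point of $\cH-v_1-\dots-v_{t-1}$. In this case we define the matrix $B^\pi$ by
\[
b^\pi_{ij}=\sum\big\{\tau(S): i\in S,\text{ and $j$ is the first element of $S$ in $\pi$}\big\}.
\]
\end{definition}

The term nest point is from \citet{BrK}. Note that we remove all sets containing $v$, rather than removing $v$ from all sets.

\begin{proposition}\label{nest}
(a) For a nest order $\pi$, the matrix $B^\pi$ is triangular for $\pi$ and satisfies (B1) and \eqref{level}.\\
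(b) If $B$ is a model with exceedance weights $\tau$, then each of its causal orders $\pi$ is a nest order, and $B=B^\pi$.\\
Consequently, $[B]$ consists of those matrices $B^\pi$ which satisfy (B2) and (B3).
\end{proposition}

\begin{proof}
(a) Column $j$ equals $\sum\tau(S)\bs 1_S$, summed over a chain of sets with first element $j$. These sets are therefore its level sets, with lengths $\tau(S)$. Every member of $\cH$ is used in exactly one column.

(b) The non-empty level sets of column $j$ form a chain. They lie in $\De(j)$ and contain $j$ by Lemma~\ref{basic}(a), so their first element is $j$. By \eqref{level}, they are all the members of $\cH$ with first element $j$, and their lengths are the weights $\tau(S)$.
\end{proof}

Nest points can be recognized from triples. This gives the following result, in which $\bs Y$ is not assumed to be max-linear.

\begin{theorem}\label{triples}
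Let $\bs X$ be a recursive max-linear vector satisfying (A1) and (A2), with matrix $B$. If a standardized vector $\bs Y\in RV_+^d(2)$ has the same scalings $\sigma_{M_{\bs h}}$ as $\bs X$ for $|\bs h|\le3$, then it has the same scalings for all $\bs h$. In particular, $[B]_3=[B]$.
\end{theorem}

\begin{proof}
We show by induction on $d$ that two non-negative set functions $\tau,\tau'$ coincide if they give the same $\chi(\bs h)$ in \eqref{scal} for $1\le|\bs h|\le3$ and the support of $\tau$ has a nest order. The case $d=1$ is trivial.

The difference $\chi(\{v,i\})-\chi(\{v,i,k\})$ is the total weight of the sets which contain $v$ and $i$, but not $k$. Hence, $v$ lies in no two incomparable members of the support if and only if
\[
\chi(\{v,i,k\})=\chi(\{v,i\})\wedge\chi(\{v,k\})\qquad\text{for all }i,k.
\]
Let $v$ be the first node of a nest order for $\tau$. By this criterion, $v$ is also a nest point for $\tau'$. The vectors $\sum_{S\ni v}\tau(S)\bs 1_S$ and $\sum_{S\ni v}\tau'(S)\bs 1_S$ both equal $(\chi(\{v,i\}))_{i\in V}$, and both sums run over chains. Comparing level sets gives $\tau(S)=\tau'(S)$ for all $S\ni v$. We remove these sets from both functions and apply the induction hypothesis on $V\setminus\{v\}$.
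\end{proof}

\begin{example}[Pairs do not suffice]
Consider the model and its tail dependence matrix
\[
B=\frac1{10}\begin{bmatrix}5&1&1&3\\0&7&2&1\\0&0&7&3\\0&0&0&10\end{bmatrix},
\qquad
(\chi_{ik})=\frac1{10}\begin{bmatrix}10&3&4&3\\3&10&3&1\\4&3&10&3\\3&1&3&10\end{bmatrix}.
\]
Exchanging the labels 2 and 4 leaves $(\chi_{ik})$ unchanged. It exchanges $\sigma^2_{M_{1,2,3}}=2.2$ and $\sigma^2_{M_{1,3,4}}=2.3$, so the relabelled model lies in $[B]_2$ but not in $[B]$.
\end{example}

\section{Counting the Equivalent Models}

We prove the upper bounds for the larger class $[B]_2$ and attain them with the smaller class $[B]$. Throughout, $u(B)$ denotes the number of simple nodes of $B$.

\subsection{Counting the Equivalent Models: A Kraft Inequality}

We first record a version of the inequality of \citet{Kraft} for ultrametrics.

\begin{lemma}\label{ultra}
Let $\rho$ be a symmetric array on a finite set $K\neq\emptyset$ with $\rho_{xy}\ge\rho_{xv}\wedge\rho_{yv}$ for all distinct $x,y,v\in K$. Let $n_K(v)$ be the largest size of a set $Q\subseteq K\setminus\{v\}$ such that $\rho_{xy}=\rho_{xv}\wedge\rho_{yv}$ for all distinct $x,y\in Q$. Then $\sum_{v\in K}2^{-n_K(v)}\le1$.
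\end{lemma}

\begin{proof}
This is clear for $|K|=1$. Otherwise, let $\mu$ be the smallest off-diagonal entry. The relation ``$x=y$ or $\rho_{xy}>\mu$'' is an equivalence relation with at least two classes. So $K$ splits into non-empty sets $K_1,K_2$ with $\rho_{xy}=\mu$ for $x\in K_1$ and $y\in K_2$.

Let $v\in K_1$, and let $Q$ attain $n_{K_1}(v)$. We may add one element $y\in K_2$ to $Q$, because $\rho_{xy}=\mu=\rho_{xv}\wedge\rho_{yv}$ for $x\in Q$. Thus $n_K(v)\ge n_{K_1}(v)+1$, and similarly for $K_2$. By induction, each of $K_1$ and $K_2$ contributes at most $1/2$.
\end{proof}

The idea of the next proof is to reveal the columns of an unknown model one at a time. Whenever several nodes compete for the next column, the chosen node must be the predecessor of enough simple nodes to account for the choice.

\begin{theorem}\label{kraft}
For every model $B$,
\[
\sum_{B'\in[B]_2}2^{-u(B')}\le1 .
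\]
\end{theorem}

\begin{proof}
For $P\subseteq V$, call a non-empty family $\cF\subseteq[B]_2$ {\em $P$-coherent} if $P$ is ancestral in every member, and all members have the same columns with index in $P$. Let $u_P(B')$ be the number of simple nodes of $B'$ whose predecessor is not in $P$. We prove by downward induction on $|P|$ that
\begin{equation}\label{claim}
\sum_{B'\in\cF}2^{-u_P(B')}\le1
\end{equation}
for every $P$-coherent family. The theorem is the case $P=\emptyset$. For $P=V$ the family has only one member.

Let $W=V\setminus P\ne\emptyset$. The matrix $\rho=\rho^W$ is the same for all members of $\cF$, since $\rho_{ik}=\chi_{ik}-\sum_{j\in P}b'_{ij}\wedge b'_{kj}$. For $v\in W$ put $D(v)=\{i\in W:\rho_{iv}>0\}$, and call $v$ {\em ready} in $B'$ if all its ancestors in $B'$ lie in $P$. In that case some causal order of $B'$ lists first $P$ and then $v$. So Lemma~\ref{elim} applies to $v$, and $D(v)$ is the set $\De(v)$ of $B'$. Moreover, in every member and for every $i\in W$, the set $\An(i)$ contains a ready node.

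(i) {\em The competing nodes.} Fix a node $v_0$ which is ready in some member, and put $D_0=D(v_0)$. Given $B'\in\cF$, choose a node $v\in\An(v_0)$ which is ready in $B'$. Then $\rho_{vv_0}>0$. Applying \eqref{cand} to $v$ and to $v_0$ yields
\[
\rho_{iv_0}\ge\rho_{iv}\wedge\rho_{vv_0}\qquad\text{and}\qquad\rho_{iv}\ge\rho_{iv_0}\wedge\rho_{vv_0},\qquad i\in W,
\]
so $D(v)=D_0$. All other nodes of $D_0$ are descendants of $v$ in $B'$. Hence, $v$ is the only ready node of $B'$ in $D_0$, and we denote it by $v(B')$. By \eqref{cand}, Lemma~\ref{ultra} applies to $K=\{v(B'):B'\in\cF\}$.

(ii) {\em The node $v=v(B')$ is the predecessor of at least $n_K(v)$ simple nodes of $B'$.} In this step, ancestors and descendants refer to $B'$ unless stated otherwise. Let $Q$ attain $n_K(v)$, so that $Q\subseteq D_0\setminus\{v\}=\de(v)$. For $y\in Q$, let $x_y$ be the first element of $\de(v)\cap\An(y)$ in a causal order. For distinct $y,y'\in Q$, \eqref{schur} gives $\rho^{W\setminus\{v\}}_{yy'}=0$. Hence, $\An(y)\cap\An(y')$ does not meet $W\setminus\{v\}$, and the nodes $x_y$ are distinct.

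We claim that $\an(x_y)=\An(v)$. The inclusion $\supseteq$ is clear. Let $p\in\an(x_y)$, so that $p\in\an(y)$.

Suppose first that $p\in P$. Choose $B''\in\cF$ with $v(B'')=y$. Then $b''_{yp}=b'_{yp}>0$ by coherence, and $b''_{vy}>0$ since $v\in D_0=D(y)$. Transitivity in $B''$ gives $b'_{vp}=b''_{vp}>0$, so $p\in\An(v)$.

Suppose next that $p\in W$, and let $w\in\An(p)$ be ready. Then $\rho_{wy}>0$, so $w\in D(y)=D_0$, and $w=v$ by (i). Hence, $p\in\De(v)\cap\An(y)$. As $p$ comes before $x_y$, this forces $p=v$. The claim follows.

(iii) {\em Summation.} For $v\in K$, the family $\cF_v=\{B'\in\cF:v(B')=v\}$ is $(P\cup\{v\})$-coherent. By (ii), its members satisfy $u_P(B')\ge u_{P\cup\{v\}}(B')+n_K(v)$. The induction hypothesis and Lemma~\ref{ultra} now give
\[
\sum_{B'\in\cF}2^{-u_P(B')}\le\sum_{v\in K}2^{-n_K(v)}\sum_{B'\in\cF_v}2^{-u_{P\cup\{v\}}(B')}\le1,
\]
which is \eqref{claim}.
\end{proof}

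\begin{corollary}\label{bound}
If $B$ has $m$ initial nodes, then $|[B]|\le|[B]_2|\le2^{d-m}$.
\end{corollary}

\begin{proof}
The number of initial nodes is the largest size of a set of nodes with pairwise vanishing $\chi_{ik}$ \citep[Theorem~2.7]{GKO}. So every $B'\in[B]_2$ has $m$ initial nodes. These are not simple, and hence $u(B')\le d-m$.
\end{proof}

Conversely, a simple node can create an ambiguity. The following operation is an analogue of the reversal of a covered edge in \citet{Chick}.

\begin{lemma}\label{swap}
Let $B$ be non-negative and satisfy (B1) and (B2). Let $k$ be simple with predecessor $j$, and assume that $b_{kj}<b_{ij}$ for all $i\in\De(j)\setminus\{k\}$. Obtain $B'$ by subtracting $b_{kj}\bs 1_{\De(j)}$ from column $j$ and adding it to column $k$. Then $B'$ satisfies (B1) and (B2), gives the same $\tau$ in \eqref{level}, and has $k$ as an ancestor of $j$.
\end{lemma}

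\begin{proof}
The row sums do not change. Column $j$ loses its largest level set $\De(j)$, of length $b_{kj}$. Column $k$ is supported in $\De(j)$ and gains this level set. So $\tau$ is unchanged.

The new supports of columns $k$ and $j$ are $\De(j)$ and $\De(j)\setminus\{k\}$. Since $\an(k)=\An(j)$, the support of any other column contains all of $\De(j)$ as soon as it contains $j$ or $k$. For the same reason, $b'_{kl}=0$ for every $l\in\De(j)\setminus\{k\}$. These two facts show that the new relation is transitive and antisymmetric.
\end{proof}

\begin{corollary}\label{poset}
For a DAG $\mathcal D$ the following are equivalent:\\
(a) $\mathcal D$ has no simple node;\\
(b) $[B]_2=\{B\}$ for every model $B$ with the ancestral relation of $\mathcal D$;\\
(c) $[B]=\{B\}$ for every such model.
\end{corollary}

\begin{proof}
If $u(B)=0$, then $B$ alone exhausts the sum in Theorem~\ref{kraft}. So (a) implies (b), which implies (c). Now let $k$ be simple with predecessor $j$. Put $b_{kj}=\eps$, give all other positive off-diagonal entries the value $2\eps$, and determine the diagonal by (B1). For small $\eps>0$, Lemma~\ref{swap} yields $B'\ne B$ with positive off-diagonal entries in $[\eps,3\eps]$, and both matrices are models by Lemma~\ref{basic}(b). So (c) fails.
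\end{proof}

\subsection{Counting the Equivalent Models: Paths and Vines}

Every directed path is a worst case, whatever its edge weights.

\begin{theorem}\label{path}
If $B$ belongs to a recursive max-linear vector on the path $d\to d-1\to\dots\to1$, then $|[B]|=|[B]_2|=2^{d-1}$. Both bounds in Corollary~\ref{bound} are attained for all $1\le m\le d$.
\end{theorem}

\begin{proof}
As paths are unique, (B3) holds with equality for $i\le k\le j$. Hence, $b_{ij}=g_iq_j$ for $i\le j$, where $g_i=b_{id}$ and $q_j=b_{jj}/g_j$. Set $g_0=0$. By Lemma~\ref{basic}(a), the increments $p_l=g_l-g_{l-1}$ are positive. By \eqref{level}, $\cH$ consists of all intervals $\{l,\dots,r\}$, with weights $p_lq_r$.

Removing at each step one of the two end points of the remaining interval gives $2^{d-1}$ nest orders $\pi$. If $\{l,\dots,r\}$ remains, then the removal of $r$ or of $l$, respectively, produces the column
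\[
b^\pi_{ir}=(p_l+\dots+p_i)\,q_r\qquad\text{or}\qquad b^\pi_{il}=p_l\,(q_i+\dots+q_r),\qquad l\le i\le r .
\]
So the ancestral relation of $B^\pi$ is the total order $\pi$, and the matrices $B^\pi$ are distinct.

It remains to check (B3) when $j,k,i$ are removed in this order. By symmetry, let $j$ be removed as the right end of $\{l,\dots,j\}$. If $k$ is removed as a left end, then $i>k$, so $b^\pi_{ij}\ge b^\pi_{kj}$, and (B3) follows from $b^\pi_{kk}\ge b^\pi_{ik}$. If $k$ is removed as the right end of $\{l',\dots,k\}$, then $l\le l'\le i<k$, and
\[
\frac{b^\pi_{ij}}{b^\pi_{kj}}=\frac{p_l+\dots+p_i}{p_l+\dots+p_k}\ge\frac{p_{l'}+\dots+p_i}{p_{l'}+\dots+p_k}=\frac{b^\pi_{ik}}{b^\pi_{kk}} .
\]
Proposition~\ref{nest} and Corollary~\ref{bound} give the first assertion. For the second, add $m-1$ isolated nodes to a path with $d-m+1$ nodes.
\end{proof}

The intervals in this proof form a D-vine, one of the regular vines of \citet{BC}. We identify a regular vine with the family consisting of the singletons and the complete unions of its edges, and use the following recursive description \citep[Lemmas~2.9 and~2.10]{TTT}. For $d\le2$ the only regular vine on $V$ is the family of all non-empty subsets. For $d\ge3$, a family $\cH$ is a regular vine on $V$ if and only if there are $v\ne w$ such that
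\begin{equation}\label{vine}
\cH=(\cH-v)\cup(\cH-w)\cup\{V\},
\end{equation}
and $\cH-v$, $\cH-w$ and $\cH-v-w$ are regular vines on $V\setminus\{v\}$, $V\setminus\{w\}$ and $V\setminus\{v,w\}$. A regular vine has $d(d+1)/2$ members. Its nest orders correspond to the $2^{d-1}$ sampling orders of \citet{CKW}.

\begin{theorem}\label{vines}
Consider models whose ancestral relation is a total order and which have no ties among the positive entries of any column.\\
(a) If such a model satisfies $|[B]|=2^{d-1}$, then $\cH$ is a regular vine.\\
(b) Every regular vine is the family $\cH$ for a non-empty open set of such models with $|[B]|=2^{d-1}$.
\end{theorem}

\begin{proof}
A chain has at most $d$ non-empty sets, so a family with a nest order has at most $d(d+1)/2$ members. Call it {\em full} in case of equality. The models under consideration are exactly those for which $\cH$ is full.

Let $v$ be a nest point of a full family. Deleting $v$ from a nest order of $\cH$ gives one of $\cH-v$. By counting, $\cH-v$ is full on $V\setminus\{v\}$, and $v$ lies in one member of each size $1,\dots,d$. By induction, $\cH$ has $d+1-r$ members of size $r$. For $d\geq 2$ we obtain $V\setminus\{v\}\in\cH$, so there are at most two nest points. Hence, a full family has at most $2^{d-1}$ nest orders.

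(a) We show by induction that a full family with $2^{d-1}$ nest orders is a regular vine. Let $d\ge3$. There must be two nest points $v,w$, and $\cH-v$ and $\cH-w$ have $2^{d-2}$ nest orders each. As $w$ is also a nest point of $\cH-v$, the family $\cH-v-w$ has $2^{d-3}$ nest orders. So these three families are regular vines. A member containing both $v$ and $w$ is comparable with $V\setminus\{w\}$, since $v$ is a nest point, and hence equals $V$. This is \eqref{vine}.

(b) We first show by induction that, in a regular vine with $d\geq 2$, every node whose complement is a member is a nest point. This is clear for $d=2$. For $d\ge3$ these nodes are $v$ and $w$ in \eqref{vine}. Apart from $V$, all members containing $v$ lie in $\cH-w$. They form a chain by the induction hypothesis, because $V\setminus\{v,w\}\in\cH-w$. The same holds for $w$. It follows that a regular vine is full and has $2^{d-1}$ nest orders.

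Let $\eps=1/(8d^2)$. Give the $\binom d2$ members of size at least two arbitrary weights in $(\eps,2\eps)$, and choose the weights of the singletons such that $\sum_{S\ni i}\tau(S)=1$. Along a nest order $\pi$, the set of remaining nodes is always a member. So the ancestral relation of $B^\pi$ is the total order $\pi$, and the positive off-diagonal entries lie in $[\eps,2d\eps]$. By Lemma~\ref{basic}(b), these $2^{d-1}$ distinct matrices are models. For fixed $\pi$, the $\binom d2$ weights are mapped linearly and bijectively to the $\binom d2$ off-diagonal parameters of $B^\pi$, which gives an open set.
\end{proof}

\section{Asymptotic Theory for Random Networks}

We now show that the bound $2^{d-1}$ is far from typical for dense networks. Let $U_{ij}$, $1\le i<j<\infty$, be independent and uniform on $(1,2)$. For $d\ge4$ and any $0<\eps=\eps_d\le1/(8d)$, let $B$ be the upper triangular matrix with row sums 1 and
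\begin{equation}\label{random}
b_{ij}=\eps U_{ij},\qquad 1\le i<j\le d .
\end{equation}
By Lemma~\ref{basic}(b), this is a model on the complete DAG with causal order $(d,d-1,\dots,1)$. Define
\[
E_j=\Big\{U_{j-1,j}=\min_{i<j}U_{ij}\Big\}\qquad\text{and}\qquad L_d=\sum_{j=2}^d\bs 1_{E_j}.
\]
The events $E_j$ are independent, with probabilities $1/(j-1)$. On $E_j$, Lemma~\ref{swap} applies to the edge $j\to j-1$. We shall see that these reversals account for almost all of the ambiguity.

Consider the symmetric array on $\{1,\dots,j\}$ with off-diagonal entries
\[
\rho^j_{ik}=U_{ik}+\sum_{c=k+1}^jU_{ic}\wedge U_{kc},\qquad i<k\le j .
\]
It equals $\eps^{-1}\rho^{\{1,\dots,j\}}$ off the diagonal and depends on neither $d$ nor $\eps$. We call $k$ a {\em candidate} for an array $\rho$ if $\rho_{il}\ge\rho_{ik}\wedge\rho_{lk}$ for all distinct $i,l\ne k$, as required by \eqref{cand}. To {\em eliminate} $k$ is to apply \eqref{schur} with $v=k$. Eliminating $j$ from $\rho^j$ gives $\rho^{j-1}$.

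Since $\rho^j_{i,j-1}>2$ for $i\le j-2$, the choice $l=j$ shows that $j-1$ is a candidate for $\rho^j$ only on $E_j$. On this event $\rho^j_{i,j-1}=U_{i,j-1}+U_{j-1,j}$, and eliminating $j-1$ gives the array
\begin{equation}\label{tilde}
\tilde\rho^j_{ij}=U_{ij}-U_{j-1,j},\qquad
\tilde\rho^j_{ik}=\rho^{j-2}_{ik}+\tilde\rho^j_{ij}\wedge\tilde\rho^j_{kj},\qquad i,k\le j-2,\ i\ne k .
\end{equation}
Eliminating $j$ from $\tilde\rho^j$ gives $\rho^{j-2}$. We call $j$ {\em exceptional} if some $k\le j-2$ is a candidate for $\rho^j$, or if $E_j$ occurs and some $k\le j-2$ is a candidate for $\tilde\rho^j$.

\begin{lemma}\label{finite}
Almost surely, only finitely many $j$ are exceptional.
\end{lemma}

\begin{proof}
Put $t_s=(3j^{-1}\log j)^{1/(s+1)}$ for $s=0,1,2,3$, and let $j$ be so large that $4t_3<1$. Let $\Omega_j$ be the event that
\begin{enumerate}
\item[($\alpha$)] for each $s\le3$, some $i\le j-4$ satisfies $U_{ic}\le1+t_s$ for $c=j-s,\dots,j$, and
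\item[($\beta$)] some $i\le j-4$ satisfies $U_{i,j-2}\le1+t_1$ and $U_{ij}\le1+t_1$.
\end{enumerate}
Then $\PP(\Omega_j^c)\le5(1-3j^{-1}\log j)^{j-4}=O(j^{-3})$. We work on $\Omega_j$.

(i) Let $k\le j-2$ be a candidate for $\rho^j$, and let $s\le3$ be such that $l=j-s>k$. We claim that $U_{kl}\le1+4t_s$. Take $i$ from ($\alpha$). The claim is clear if $i=k$. Otherwise,
\[
\rho^j_{il}\le(s+1)(1+t_s)<s+2\le\rho^j_{ik},
\]
because $\rho^j_{ik}$ has at least $s+2$ summands. As $k$ is a candidate, $\rho^j_{kl}\le\rho^j_{il}$. The claim follows from $\rho^j_{kl}\ge U_{kl}+s$.

We use all four values of $s$ for $k\le j-4$, and $s=0,1$ for $k\in\{j-3,j-2\}$. By independence, the probability that $\Omega_j$ occurs and such a candidate exists is at most
\[
4^4j\,t_0t_1t_2t_3+2\cdot4^2t_0t_1=O\big(j^{-13/12}(\log j)^{25/12}\big).
\]

(ii) Let $E_j$ occur, and let $k\le j-2$ be a candidate for $\tilde\rho^j$. For every other $i\le j-2$, \eqref{tilde} gives $\tilde\rho^j_{ij}<1\le\tilde\rho^j_{ik}$, and hence $\tilde\rho^j_{kj}\le\tilde\rho^j_{ij}$. So $k$ is the index $\kappa$ which minimizes $U_{ij}$ over $i\le j-2$.

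Suppose that $\kappa<j-2$, and take $i$ from ($\beta$). If $i\ne\kappa$, then $\tilde\rho^j_{i,j-2}\le1+2t_1<2\le\tilde\rho^j_{i\kappa}$, and therefore
\[
U_{\kappa,j-2}\le\tilde\rho^j_{\kappa,j-2}\le\tilde\rho^j_{i,j-2}\le1+2t_1 .
\]
The bound on $U_{\kappa,j-2}$ also holds if $i=\kappa$. Now $E_j$ and $\kappa$ depend on column $j$ only, and given $E_j$ the index $\kappa$ is uniform. So this case has probability at most
\[
\frac1{j-1}\Big(\frac1{j-2}+2t_1\Big)=O\big(j^{-3/2}(\log j)^{1/2}\big).
\]
All bounds are summable, and the Borel--Cantelli lemma completes the proof.
\end{proof}

For a class $\mathcal C$ of models containing $B$, let $R(\mathcal C)$ be the number of edges $j\to i$ which $\mathcal C$ leaves undetermined, in the sense that $j$ is not an ancestor of $i$ in some member of $\mathcal C$.

\begin{theorem}\label{clt}
Let $B$ be as in \eqref{random}, and let $T_d$ be any of the four quantities $\log_2|[B]|$, $\log_2|[B]_2|$, $R([B])$ and $R([B]_2)$. Then $T_d=L_d+O_P(1)$, and
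\[
\frac{T_d-\log d}{\sqrt{\log d}}\overset{\mathcal D}{\to}N(0,1),\qquad d\to\infty .
\]
With probability tending to one, $d$ is the only initial node of every member of $[B]_2$.
\end{theorem}

\begin{proof}
(i) {\em Upper bound.} By Lemma~\ref{finite} there is an a.s.\ finite $J\ge2$, not depending on $d$, such that no $j>J$ is exceptional. Take a causal order of any $B'\in[B]_2$, and eliminate its nodes one after another, starting from $\rho^d$. By Lemma~\ref{elim}, each node is a candidate at its turn.

Suppose that the current array is $\rho^j$ with $j>J$. Then either the next node is $j$, and we arrive at $\rho^{j-1}$; or $E_j$ occurs, the next two nodes are $j-1$ and $j$, and we arrive at $\rho^{j-2}$. Thus the order arises from $(d,\dots,1)$ by exchanging some disjoint pairs $(j,j-1)$ for which $E_j$ occurs, and by permuting at most the last $J$ nodes. Since the order determines $B'$, we have $|[B]_2|\le2^{L_d}J!$.

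If $j$ is not an ancestor of $i$ in $B'$, then $i$ precedes $j$ in some causal order of $B'$. Hence, $R([B]_2)\le L_d+\binom J2$. If $d>J$ and $E_d$ fails, then all these causal orders start with $d$, which proves the last assertion.

(ii) {\em Lower bound.} For $j\ge3$, let $G_j\subseteq E_j$ be the event that $U_{ij}\ge U_{j-1,j}+32\eps$ for all $i\le j-2$. Then
\[
\PP(G_j)=\frac{(1-32\eps)^{j-1}}{j-1}\ge\PP(E_j)-32\eps .
\]
Let $I$ be the set of $j\in\{3,\dots,d\}$ for which $G_j$ occurs and $E_{j-1}$ does not. Then $|I|\le L_d$ and
\[
\mathbb E\big[L_d-|I|\big]\le1+32\eps d+\sum_{j\ge3}\frac1{(j-1)(j-2)}\le6 .
\]
The pairs $\{j-1,j\}$ for $j\in I$ are disjoint. So for any subset of $I$ we can apply Lemma~\ref{swap} with $k=j-1$ to all its elements $j$. The resulting $2^{|I|}$ matrices are distinct, and their positive off-diagonal entries lie in $[32\eps^2,4\eps]$. By Lemma~\ref{basic}(b) they are models, and hence belong to $[B]$. Thus $\log_2|[B]|\ge|I|$ and $R([B])\ge|I|$.

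As $[B]\subseteq[B]_2$, (i) and (ii) give $T_d=L_d+O_P(1)$. Finally, $L_d$ is a sum of independent indicators whose mean and variance are both $\log d+O(1)$, so Lindeberg's theorem applies.
\end{proof}

\section{The Complexity of Recovering a Model}

Proposition~\ref{nest} leaves us with the task of finding a nest order for which $B^\pi$ is a model. We show that this task can encode the satisfiability problem. By a {\em formula} we mean a Boolean formula in conjunctive normal form in which every variable occurs, and whose clauses have two to four literals on distinct variables.

\begin{proposition}\label{sat}
From a formula $\varphi$ one can compute in polynomial time rational exceedance weights $\tau$, listed on their support, with the following property. The models whose tail dependence matrix is that of $\tau$ are in bijection with the satisfying assignments of $\varphi$, and all of them have exceedance weights $\tau$.
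\end{proposition}

\begin{proof}
(i) {\em Construction.} For each variable $x$ take two nodes, the literals $x$ and $\bar x$. For each clause $C$ take a set $N_C$ of at most 15 nodes, one for each assignment of the variables of $C$ which satisfies $C$. Let $N$ be the disjoint union of the $N_C$, and let $N_\ell\subseteq N$ consist of the nodes whose assignment makes the literal $\ell$ true. Since clauses have at least two variables, no $N_C$ is contained in any $N_\ell$.

With $d$ the total number of nodes, give weight $\eps=1/(8d)$ to each of the sets
\[
\{x,\bar x\}\cup N,\qquad\{\ell\}\cup N_\ell,\qquad N_C,
\]
for all variables $x$, literals $\ell$ and clauses $C$. Every node lies in at most $2d$ of these sets, so we can give the singletons positive weights such that $\sum_{S\ni i}\tau(S)=1$.

(ii) {\em The literals come first.} Let $B$ be a model with the tail dependence matrix of $\tau$, and suppose that $k\in N$ is an ancestor of a literal $\ell$. Let $\ell'$ be a literal of another variable. Since $\chi_{k\ell'}>0$, the set $\An(k)\cap\An(\ell')$ is non-empty. It is contained in $\An(\ell)\cap\An(\ell')$, which contradicts $\chi_{\ell\ell'}=0$. So $B$ has a causal order $\pi$ in which all literals precede $N$.

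Every list $\pi$ of this kind is a nest order. Indeed, the literals are nest points, and after their removal only the disjoint sets $N_C$ and singletons are left. By Proposition~\ref{nest}(a), $B^\pi$ is triangular for $\pi$ and has the same matrix $(\chi_{ik})$ as $B$. Lemma~\ref{elim} gives $B=B^\pi$.

(iii) {\em The models among the $B^\pi$.} For such a list, declare the earlier of $x$ and $\bar x$ to be true, and let $k_C$ be the first node of $N_C$. This assignment and these nodes determine $B^\pi$, and conversely. The support of a column of $B^\pi$ is $\{x,\bar x\}\cup N$ for the true literal of $x$, and $\{\ell\}\cup N_\ell$ for a false literal $\ell$. It is $N_C$ for $k_C$, and a singleton for all other nodes.

Hence, (B2) holds if and only if no $k_C$ lies in $N_\ell$ for a false literal $\ell$. This means that every $k_C$ is the restriction of the assignment to the variables of $C$. Such a choice of the $k_C$ exists precisely when the assignment satisfies $\varphi$, and it is then unique. In that case $B^\pi$ is a model by Lemma~\ref{basic}(b), since its positive off-diagonal entries are $\eps$ or $2\eps$.
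\end{proof}

\begin{theorem}\label{np}
For rational input the following holds.\\
(a) It is NP-complete to decide whether a matrix is the tail dependence matrix of a model. The same is true if exceedance weights, listed on their support, are prescribed instead.\\
(b) For a given model $B$, it is coNP-complete to decide whether $[B]=\{B\}$, and whether $[B]_2=\{B\}$.\\
(c) Computing $|[B]|$ and computing $|[B]_2|$ are \#P-complete.
\end{theorem}

\begin{proof}
A causal order serves as a certificate for a model. The recursion of Lemma~\ref{elim} computes the only possible matrix. We reject if an entry leaves $[0,1]$, so all numbers remain bounded and keep the common denominator of the input. Then (B1)--(B3) and the prescribed quantities can be checked in polynomial time. For counting, we accept only the lexicographically first causal order of each model. This gives membership in the respective classes.

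Satisfiability of formulas is NP-complete, and counting their satisfying assignments is \#P-complete \citep{Val}. So (a) follows from Proposition~\ref{sat}. For (b) and (c), take a new variable $z$, replace every clause $C$ of $\varphi$ by $z\vee C$, and add the clauses $\bar z\vee x$ for all old variables $x$. We may assume that the clauses of $\varphi$ have at most three literals, so the result is again a formula. It has exactly one satisfying assignment more than $\varphi$, namely the one in which all variables are true. Let $B$ be the model of this assignment. Then $[B]=[B]_2$, and $|[B]|-1$ is the number of satisfying assignments of $\varphi$.
\end{proof}

The difficulty here differs from that in \citet{JNS}. All our instances are valid tail dependence matrices, realized by the max-linear vector with one factor $\tau(S)^{1/2}\bs 1_S$ for each $S\in\cH$. It is the recursive structure which is hard to find.

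\begin{remark}
The factor $a$ removes both the ambiguity and the difficulty. Let $M_{-j,aj}$ be the maximum of all components, with $X_j$ replaced by $aX_j$. For $a>1$ close to 1, Lemma~\ref{basic}(a) gives $\sigma^2_{M_{-j,aj}}-\sigma^2_{M_V}=(a^2-1)b_{jj}$. A node $v\in W$ has no ancestor in $W$ if and only if $\rho^W_{vv}=b_{vv}$. So with these $d$ additional scalings, Lemma~\ref{elim} recovers $B$ in $O(d^3)$ operations. This is a variant of Theorems~2 and~3 of \citet{KK}.
\end{remark}

\section{Conclusions}

The scalings of maxima determine a recursive max-linear model on $d$ nodes up to at most $d-1$ bits, and the scalings of pairs already achieve this. Paths and vine models need all of these bits, random dense networks need about $\log d$, and networks without simple nodes need none. Multiplying components by $a>1$ supplies the missing information, and it also avoids an NP-hard search.

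Our results concern exact scalings, and we have not studied how many observations are needed to estimate an equivalence class. Moreover, Corollary~\ref{poset} ranges over all models with a given ancestral relation. We leave open which DAGs have identifiable models for all weights on their own edges.

\end{document}
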